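# The Efficiency of a Lag Window after Aggregation over Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given spectral density estimators that share one lag window and differ in bandwidth, we ask how good their best linear combination is. For Gaussian series with algebraically decaying autocovariances, we find the exact limit of its risk relative to that of the optimal window. The limit is a product over the zeros, in a strip, of the Mellin transform of the window. It is attained by the aggregate of C. Chang and D. Politis, and no data-dependent weights improve on it. The Bartlett and parabolic windows become fully efficient at every rate of decay, while their average does not. The inefficiency of the Tukey–Hanning window grows without bound with the smoothness of the spectrum.

*Keywords:* Aggregation, Lag window, Mellin transform, Spectral analysis

## Introduction

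Let $X_1,\dots,X_n$ be observed from a stationary series with mean zero, autocovariance $\gamma$ and spectral density $p(\lambda)=(2\pi)^{-1}\sum_k\gamma(k)e^{-ik\lambda}$. Write $\|\cdot\|$ for the norm of $L_2[-\pi,\pi)$, and $R_n(\hat p,p)=E\|\hat p-p\|^2$. Chang and Politis (2014) constructed an estimator $\hat p$ that mimics the best linear combination of given lag window estimators. In their simulations, geometric spreads of Bartlett bandwidths worked well, which they related to the fact that two triangles combine into a trapezoid. The parabolic window also worked well, without a corresponding explanation. We ask whether the choice of window still matters once its bandwidths have been aggregated.

Suppose that $\gamma(k)^2$ decays like $Ak^{-2a}$ with $a>1/2$; see eq. (4) for the precise condition. Put

$$\sigma^2=\sum_{k\in\mathbb Z}\gamma(k)^2,\qquad N=\Big(\frac{An}{\sigma^2}\Big)^{1/(2a)},\qquad Q^*=\int_0^\infty\frac{dx}{1+x^{2a}}=\frac{\pi/2a}{\sin(\pi/2a)},\qquad \rho_n=\frac{\sigma^2NQ^*}{\pi n}. \tag{1}$$

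The window $1/(1+|x|^{2a})$ with bandwidth $N$ has asymptotic risk $\rho_n$. When $\gamma(k)^2\sim Ak^{-2a}$, minimizing one lag at a time shows that no nonrandom lag weights do better; this goes back to Lomnicki and Zaremba (1957) and Parzen (1958).

For a window $w$, let $W(z)=\int_0^1w(x)x^{z-1}dx$, continued meromorphically. We prove that, for fine spreads of bandwidths satisfying a separation condition,

$$\frac{R_n(\hat p,p)}{\rho_n}\longrightarrow\Pi_w(a):=\prod_{\substack{W(\zeta)=0\\ \frac12-a<\operatorname{Re}\zeta<\frac12}}\left|\frac{\sin\frac{\pi(1-\zeta)}{2a}}{\sin\frac{\pi\zeta}{2a}}\right|^2, \tag{2}$$

with zeros counted by multiplicity. The same limit holds for weights chosen with knowledge of both $p$ and the data. The product is finite and each factor exceeds one. Thus aggregation always gives the optimal rate, and it gives the optimal constant exactly when $W$ has no zero in the strip.

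Combining bandwidths to cancel bias terms is an old device; see Schucany and Sommers (1977) and, for spectra, Politis and Romano (1995) and Vats and Flegal (2022). Chernova et al. (2018) studied optimal averages of kernel density estimators. Oracle inequalities, such as those of Rigollet and Tsybakov (2007) and Peng (2026), compare an aggregate with the best linear combination but leave the risk of that combination undetermined. Rigollet and Tsybakov bound it by the risk of the best single bandwidth, and obtain efficiency by starting from Pinsker's kernel. Efficient spectral estimates can also be built by blockwise shrinkage (Efromovich, 1998). We know of no earlier result of the form (2).

The Hardy space argument in subsection 1.2 is modeled on Nyman's (1950) criterion for the Riemann hypothesis, in the quantitative form of Burnol (2001), where a projection onto a span of dilates is given by a product over zeta zeros. The main further difficulty here is that a window is evaluated only at integer lags. We must show that small bandwidths cannot exploit this to escape the constraints imposed by the zeros.

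Section 1 proves (2), section 2 applies it to particular windows, and section 3 concludes.

## 1. Theoretical Results

### 1.1. Aggregation Procedure and Assumptions

Following Chang and Politis (2014), cut the series into consecutive training, buffer and validation blocks of lengths $n_t$, $n_b\ge0$ and $n_v$. We assume $n_t/n\to1$. Let $\hat\gamma_1$ and $\hat\gamma_2$ be the sample autocovariances of the first and last blocks, centered at the true mean, with divisors $n_t$ and $n_v$. The candidates are

$$p_j(\lambda)=\frac1{2\pi}\sum_k w(k/b_j)\hat\gamma_1(k)e^{ik\lambda},\qquad 1\le b_1<\dots<b_J=o(n), \tag{3}$$

where the bandwidths are nonrandom and depend on $n$. The aggregate $\hat p$ is the orthogonal projection of the validation periodogram $I(\lambda)=(2\pi)^{-1}\sum_k\hat\gamma_2(k)e^{ik\lambda}$ onto the span $\mathcal L$ of the $p_j$.

**The series.** It is Gaussian, $p$ is bounded, and for some $A>0$, $a>1/2$ and $0<\kappa\le1$,

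$$\sum_{k>x}\gamma(k)^2=\frac{Ax^{1-2a}}{2a-1}\big(1+O(x^{-\kappa})\big),\qquad x\to\infty. \tag{4}$$

This allows $\gamma$ to oscillate. For instance, it covers piecewise smooth spectra whose first discontinuous derivative has order $a-1$. We write $s=a-1/2$.

**The window.** It is even, $w(0)=1$, and $w(x)=0$ for $x\ge1$. There are points $0=t_0<\dots<t_L=1$ such that on each $[t_{l-1},t_l)$, $w$ agrees with a function that is $C^\infty$ on the closed interval. Finally, $w^{(r)}(1-)\ne0$ for some $r\ge0$, and we take the least such $r$.

Put $w_m=w^{(m)}(0+)/m!$. Subtracting Taylor polynomials continues $W$ to the whole plane. Its poles are simple, and they are the points $-m$ with $w_m\neq0$.

**The bandwidths.** Call them *dense* if for every $\beta>0$ there are indices $j(n)$ with $b_{j(n)}/N\to\beta$. Call them *separated* if, for some $h=h_n\to0$ with $1/h=n^{o(1)}$,

$$|t_lb_i-b_j|\ge hb_j\qquad(i\ne j,\ 1\le l\le L). \tag{5}$$

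Separation implies $J=n^{o(1)}$. When $L=1$, the distinct values of $\lceil(1+1/\log n)^j\rceil$, $j\geq 0$, up to $n/\log n$ are separated, and dense for all $A$ and $a$ at once.

### 1.2. The Limiting Problem

After rescaling, the risk of the lag weights $f(k/N)$ will converge to

$$Q(f)=\int_0^\infty\big(|1-f(x)|^2x^{-2a}+|f(x)|^2\big)\,dx .$$

Its unrestricted minimum is $Q^*$. We now minimize it over combinations of dilates of $w$.

Let $\Omega=\{-s<\operatorname{Re}z<1/2\}$. Let $H^2$ consist of the analytic functions on $\Omega$ with uniformly bounded $L_2$ norms on vertical lines, and put $\|F\|_\Omega^2=(2\pi)^{-1}\int_{\partial\Omega}|F|^2|dz|$. We use the following standard facts (Hoffman, 1962; Bakan and Kaijser, 2007).

- The Mellin transform $g\mapsto\int_0^\infty g(x)x^{z-1}dx$ is an isometry from $L_2((1+x^{-2a})dx)$ onto $H^2$ (Paley–Wiener).
- If $\psi$ maps the unit disc conformally onto $\Omega$, then $F\mapsto(F\circ\psi)\sqrt{\psi'}$ identifies $H^2$ with the Hardy space of the disc. Inner–outer factorization therefore applies.
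- Every nonzero closed subspace invariant under multiplication by $\psi^{-1}$ equals $\Theta H^2$ for some inner function $\Theta$ (Beurling, 1949).

The first fact and Cauchy–Schwarz give

$$|F(0)|^2\le\|F\|_\Omega^2\int_0^\infty\frac{x^{-2}\,dx}{1+x^{-2a}}=Q^*\|F\|_\Omega^2, \tag{6}$$

with equality for some $F\neq0$. The Blaschke factor of $\Omega$ at $\zeta$ is

$$B_\zeta(z)=\frac{\sin(\pi(z-\zeta)/2a)}{\sin(\pi(1-\bar\zeta-z)/2a)}.$$

It maps $\Omega$ conformally onto the disc, and $B_0'(0)=Q^*$.

Suppose that $f-u1_{(0,1)}\in L_2((1+x^{-2a})dx)$ for a constant $u$. Define

$$\mathcal Mf(z)=\frac uz+\int_0^\infty\big(f-u1_{(0,1)}\big)(x)\,x^{z-1}dx,\qquad Tf=B_0\,\mathcal Mf\in H^2 .$$

On the right edge of $\Omega$, $\mathcal Mf$ is the Mellin transform of $f$. On the left edge it is that of $f-u$. By Plancherel's theorem,

$$\|Tf\|_\Omega^2=Q(f)\quad\text{and}\quad Tf(0)=Q^*\qquad\text{whenever }Q(f)<\infty. \tag{7}$$

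Fix an integer $d>a+1$ and put $\mathcal E=\{1\le m<d:w_m\ne0\}$. Let $\mathcal V$ be the space of finite complex combinations $f(x)=\sum_ic_iw(x/\beta_i)$, $\beta_i>0$, with $\sum_ic_i\beta_i^{-m}=0$ for all $m\in\mathcal E$. These satisfy

$$f(x)=f(0)+O(x^d),\qquad \mathcal Mf(z)=W(z)\sum_ic_i\beta_i^z. \tag{8}$$

Let $\mathcal Z$ be the zeros of $W$ in $\Omega$, with multiplicity, and abbreviate $\Pi=\Pi_w(a)$.

**Theorem 1.1.** *The product $\Pi$ is finite. Every $F\in H^2$ that vanishes on $\mathcal Z$ and has $F(0)=Q^*$ satisfies $\|F\|_\Omega^2\ge\Pi Q^*$. Moreover,*

$$\inf\{Q(f): f\in\mathcal V\text{ real},\ f(0)=1\}=\Pi Q^*.$$

*Proof:* Let $\mathcal K$ be the closure of $T\mathcal V$ in $H^2$. Since $\mathcal V$ is invariant under dilations, $\mathcal K$ is invariant under multiplication by $e^{yz}$ for all real $y$.

The function $B_0$ is analytic and bounded on a strip slightly wider than $\Omega$. Fourier inversion and a shift of contour give $B_0(z)e^{\epsilon z^2}=\int\phi_\epsilon(y)e^{yz}dy$ with $\int|\phi_\epsilon(y)|\max(e^{y/2},e^{-sy})dy<\infty$. So $\mathcal K$ is invariant under multiplication by $B_0e^{\epsilon z^2}$ and, letting $\epsilon\downarrow0$, by $B_0$. Hence $\mathcal K=\Theta H^2$ with $\Theta$ inner.

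By (8), all members of $T\mathcal V$ vanish on $\mathcal Z$. The choices $\sum_ic_i\beta_i^z=\prod_{m\in\mathcal E}(\beta^{z+m}-1)$, with $\beta\downarrow1$, show that they have no further common zeros and no higher common multiplicities. Thus the Blaschke part of $\Theta$ is the Blaschke product $B$ of $\mathcal Z$. As $0$ is a pole of $W$, we have $|B(0)|^{-2}=\Pi<\infty$.

We next exclude a singular factor. Take a nonzero $f\in\mathcal V$. Since $Tf$ continues analytically across both edges of $\Omega$, its singular measure is carried by the two ends $\pm i\infty$. An atom at either end would force $\log|\mathcal Mf(z)|\le C-\alpha e^{\pi|\operatorname{Im}z|/a}$, with $\alpha>0$, along one end of the middle line of $\Omega$. However, for $\beta\ge\max(1,\max_i\beta_i)$, the function $z\beta^{-z}\mathcal Mf(z)/(z+d)$ is bounded, analytic and not identically zero on $\operatorname{Re}z>-s$. Its log-modulus is therefore integrable on vertical lines against $(1+(\operatorname{Im}z)^2)^{-1}$, which rules out such decay. We conclude that $\mathcal K=BH^2$.

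Any $F$ as in the statement equals $BG$ with $G\in H^2$ and $G(0)=Q^*/B(0)$. By (6), $\|F\|_\Omega^2=\|G\|_\Omega^2\ge\Pi Q^*$, and equality is attained. Approximate an extremal $F$ by $Tf_i$ with $f_i\in\mathcal V$. Then $f_i(0)\to1$, so $Q(f_i/f_i(0))\to\Pi Q^*$ by (7). Taking real parts preserves $\mathcal V$ and does not increase $Q$. □

### 1.3. Performance Bounds

Put $\theta_k=\sqrt n\gamma(k)/\sigma$, $Y_k=\sqrt n\hat\gamma_1(k)/\sigma$ and $\beta_j=b_j/N$. For a coefficient vector $c$, write $f(x)=\sum_jc_jw(x/\beta_j)$ and $v_k=f(k/N)$. Parseval's identity reads

$$\frac{Q^*}{\rho_n}\Big\|\sum_jc_jp_j-p\Big\|^2=\frac{(v_0Y_0-\theta_0)^2}{2N}+\frac1N\sum_{k\ge1}(v_kY_k-\theta_k)^2. \tag{9}$$

Below, $C$ and $\alpha$ denote positive constants that may change from line to line. We record three elementary estimates.

First, let $\mu_n$ put mass $\theta_k^2/N$ at $k/N$ for each $k\geq 1$. By (4), $\mu_n(x,\infty)\le Cx^{-2s}$ for all $x>0$, and

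$$\mu_n(x,\infty)=\big(1+O((Nx)^{-\kappa})\big)\int_x^\infty y^{-2a}dy\qquad(Nx\ge1). \tag{10}$$

Second, the Gaussian identity
$$\operatorname{Var}\hat\gamma_1(k)=n_t^{-2}\sum_j(n_t-k-|j|)_+\big\{\gamma(j)^2+\gamma(j+k)\gamma(j-k)\big\}$$
and Cauchy–Schwarz give

$$\operatorname{Var}Y_k\le C\ \text{ for all }k,\qquad \operatorname{Var}Y_k\to1\ \text{ whenever }k\to\infty\text{ and }k/n\to0. \tag{11}$$

Third, $EY_k=(1-k/n_t)_+\theta_k$. For $m=n^{1-o(1)}$, summing (4) over dyadic blocks gives

$$\sum_{k\ge1}\min(k/m,1)^2\theta_k^2\le n^{o(1)}(n^{-1}+n^{2-2a})\le CNn^{-\alpha}, \tag{12}$$

because $2-2a<1/(2a)$.

We begin with the upper bound. Neither it nor the lower bound involves the validation block, so both also hold with $n_t=n$.

**Theorem 1.2.** *If the bandwidths are dense, then $\limsup_n\rho_n^{-1}\inf_cR_n(\sum_jc_jp_j,p)\le\Pi$.*

*Proof:* Take a real $f=\sum_ic_iw(\cdot/\beta_i)\in\mathcal V$ with $f(0)=1$, not depending on $n$. After adding terms with zero coefficients, it involves at least $d$ distinct $\beta_i$. Choose $\beta_{i,n}\to\beta_i$ among the rescaled bandwidths. The Vandermonde matrix $(\beta_i^{-m})_{0\le m<d}$ has full row rank, so there are $c_{i,n}\to c_i$ that leave all the sums $\sum_ic_i\beta_i^{-m}$, $0\le m<d$, unchanged.

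The resulting functions $f_n$ have a common bounded support and satisfy $|1-f_n(x)|\le C\min(x^d,1)$. They converge to $f$ uniformly outside any neighborhood of a fixed finite set. By (10), $\int(1-f_n)^2d\mu_n\to\int(1-f)^2x^{-2a}dx$, since the interval $(0,\epsilon)$ contributes at most $C\epsilon^{2d-2s}$. By (11) and (12), the expectation of (9) then tends to $Q(f)$. Now apply Theorem 1.1. □

For the rest of this section the bandwidths are separated. Borrowing a notation from random matrix theory, we write $U\prec V$ if, for all $\epsilon,D>0$, we have $|U|\le n^\epsilon V$ outside an event of probability $O(n^{-D})$. The event may not depend on $c$. Note that $J\prec1$.

Put $\xi_k=Y_k-EY_k$ and $\xi_k'=\sqrt n(\hat\gamma_2(k)-E\hat\gamma_2(k))/\sigma$.

**Lemma 1.3.** *For nonrandom $u_0,\dots,u_{n-1}$,*

$$\sum u_k\xi_k\prec\Big(\sum u_k^2\Big)^{1/2},\qquad\sum u_k(Y_k^2-EY_k^2)\prec\Big(\sum u_k^2(1+\theta_k^2)\Big)^{1/2}.$$

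*If $n_v=n^{1-o(1)}$, the second bound also holds for $\sum u_k(Y_k\xi_k'-E[Y_k\xi_k'])$.*

*Proof:* The gradient of $\sum u_kY_k$ in the observations is a sum of two convolutions of $u$ with the data. Its squared norm is at most $CG\sum u_k^2$, where $G=n_t^{-1}\sup_\lambda|\sum_{t\le n_t}X_te^{it\lambda}|^2$. By Bernstein's inequality, the supremum is comparable to a maximum over $O(n)$ frequencies. Since $p$ is bounded, every fixed moment of $G$ is $n^{o(1)}$. The same argument applies to the validation block, with an extra factor $n/n_v\prec1$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi\le2\pi\|p\|_\infty E|\nabla\Phi|^2$. For polynomials of degree at most four, hypercontractivity gives $\|\Phi-E\Phi\|_{L_q}\le(q-1)^2(\operatorname{Var}\Phi)^{1/2}$ for $q\geq2$ (Bogachev, 1998). In particular, $(EY_k^4)^{1/2}\le C(1+\theta_k^2)$ and $E(\xi_k')^4\prec1$.

The chain rule and Cauchy–Schwarz now bound the standard deviation of each sum by $n^{o(1)}$ times the stated quantity. Markov's inequality with large $q$ completes the proof. □

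Fix a small $\eta>0$. By (5), there is $K\in[Nn^{-\eta},2Nn^{-\eta}]$ such that $(K,(1+h)K)$ contains no bandwidth. Put $\delta=K/N$. We will meet finitely many error terms of the form $\delta^{-C}n^{-\alpha}$, with $C$ and $\alpha$ depending only on $a$ and $\kappa$. We take $\eta<1/(4a)$ so small that each is bounded by a negative power of $n$.

Candidates with $b_j\le K$ vanish at lags $k>K$. From now on, sums involving the $c_j$ over such lags, and the function $f$, include only indices with $b_j>K$. The next lemma recovers the coefficients from the lag weights, using the singularity of $w$ at $1$.

**Lemma 1.4.** *Uniformly in $c$, with $j$ restricted to $b_j>K$,*

$$\sum_j\beta_jc_j^2\prec\frac1N\sum_{k>K}v_k^2Y_k^2, \tag{13}$$

$$\sum_j\beta_jc_j^2\prec\frac1N\sum_{k>K}v_k^2,\qquad\sum_j\beta_j^{-2s}c_j^2\prec\frac1N\sum_{k>K}(1-v_k)^2\theta_k^2. \tag{14}$$

*Proof:* Each claim has the form $\sum_jM_jc_j^2\prec S:=\sum_{k>K}\omega_k(v_k-u)^2$, where $(\omega_k,u,M_j)$ is, respectively,

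$$(Y_k^2,\,0,\,b_j),\qquad(1,\,0,\,b_j),\qquad(\theta_k^2,\,1,\,N\beta_j^{-2s}).$$

Fix a small $\tau>0$ and a large integer $D>r$, and put $\ell=n^{-\tau}$. On each side of $b_j$, lay down $2D$ consecutive open intervals of length $\ell b_j$. Since $\ell=o(h)$, they eventually lie above $K$.

Each such interval $\Delta$ has $\sum_{k\in\Delta}\omega_k\ge\alpha\ell M_j$. For $\omega_k=1$ this is clear. For $\omega_k=\theta_k^2$ it follows from (10), once $\tau$ is so small that $K^{-\kappa}=o(\ell)$. For $\omega_k=Y_k^2$, the mean of the sum is comparable to $\sum_\Delta(1+\theta_k^2)$ by (11), and this exceeds a positive power of $n$. By Lemma 1.3 the fluctuation is $\prec$ its square root. The bound therefore holds outside an event of superpolynomially small probability.

Let $v(x)=f(x/N)$. By (5), $v$ is smooth on each of the two stretches of length $2D\ell b_j$ adjoining $b_j$. Candidates with smaller bandwidths vanish there, so $|v^{(D)}|\le Cb_j^{-D}\sum_i|c_i|$ on both stretches.

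From every second interval choose an integer $k$ with $|v_k-u|^2\le S/(\alpha\ell M_j)$. This gives $D$ nodes on each side, at least $\ell b_j$ apart. Taylor's theorem and Lagrange interpolation at these nodes yield

$$|(v-u)^{(r)}(b_j\pm)|\le C(\ell b_j)^{-r}\Big\{\Big(\frac S{\ell M_j}\Big)^{1/2}+\ell^D\sum_i|c_i|\Big\}.$$

Again by (5), only the $j$th candidate is singular at $b_j$. The two one-sided derivatives thus differ by $c_jb_j^{-r}w^{(r)}(1-)$, and so

$$M_jc_j^2\le C\ell^{-2r-1}S+C\ell^{2(D-r)}M_j\Big(\sum_i|c_i|\Big)^2.$$

Sum over $j$. Both $J$ and the ratios $M_j/M_i$ are bounded by a fixed power of $n$, so for large $D$ the last term is absorbed on the left. Since $\tau$ is arbitrarily small, the claims follow. □

**Theorem 1.5.** *If the bandwidths are separated, then for every $\epsilon>0$,*

$$P\Big(\min_{c\in\mathbb R^J}\Big\|\sum_{j=1}^Jc_jp_j-p\Big\|^2\ge(\Pi-\epsilon)\rho_n\Big)\to1.$$

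*Proof:* By (9), it suffices to bound $\Lambda(c)=N^{-1}\sum_{k>K}(v_kY_k-\theta_k)^2$ from below. We need only consider $c$ with $\Lambda(c)\le\Pi Q^*$. Every $o(1)$ below is uniform over such $c$, on an event whose probability tends to one.

*Step 1: removing the noise.* We have $N^{-1}\sum_{k>K}\theta_k^2\le C\delta^{-2s}$, and hence $N^{-1}\sum_{k>K}v_k^2Y_k^2\le C\delta^{-2s}$. By (13), $c_j\prec\delta^{-s}\beta_j^{-1/2}\le\delta^{-a}$. We also have

$$\sum_{K<k\le b_j}(1+\theta_k^2)\le C\delta^{-2a}b_j. \tag{15}$$

Let $\bar\Lambda(c)$ be the expectation of $\Lambda(c)$ with $c$ held fixed. Then $N(\Lambda-\bar\Lambda)$ equals

$$\sum_{i,j}c_ic_j\sum_{k>K}w(k/b_i)w(k/b_j)(Y_k^2-EY_k^2)-2\sum_jc_j\sum_{k>K}w(k/b_j)\theta_k\xi_k.$$

By Lemma 1.3 and (15), the inner sums are $\prec\delta^{-a}\min(b_i,b_j)^{1/2}$ and $\prec\delta^{-s}N^{1/2}$, respectively. Hence $\Lambda-\bar\Lambda\prec\delta^{-C}N^{-1/2}$. Applying (11), (12) and $\sup_k|v_k|\prec\delta^{-a}$ to $\bar\Lambda$, we obtain

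$$\frac1N\sum_{k>K}\big\{(1-v_k)^2\theta_k^2+v_k^2\big\}\le\Lambda(c)+o(1). \tag{16}$$

*Step 2: passing to an integral.* The left side of (16) is bounded, so (14) gives the sharper estimate

$$c_j\prec\min(\beta_j^s,\beta_j^{-1/2})\le1. \tag{17}$$

In particular, the supremum and the total variation of $f$ are $\prec1$. By (10) and summation by parts, replacing the sums in (16) by the corresponding integrals over $(\delta,\infty)$ costs $\prec\delta^{-2s}K^{-\kappa}+N^{-1}$. Let $\tilde f$ equal $1$ on $(0,\delta]$ and $f$ on $(\delta,\infty)$. Then

$$Q(\tilde f)\le\Lambda(c)+o(1). \tag{18}$$

*Step 3: $\mathcal M\tilde f$ almost vanishes on $\mathcal Z$.* Put $\delta'=3\delta/t_1$ and $g(x)=\sum_{\beta_j>\delta'}c_jw(x/\beta_j)$. The difference $f-g$ vanishes beyond $\delta'$, and it is $\prec\delta^s$ by (17). The function $g$ is smooth on $[0,2\delta]$, where (17) gives $g^{(d)}\prec\delta^{s-d}$. Thus

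$$g(x)-1=\sum_{m=0}^{d-1}g_m(x/\delta)^m+e(x),\qquad e(x)\prec\delta^s(x/\delta)^d\qquad(0\le x\le2\delta),$$

for some numbers $g_m$. By (18), $\delta^{-1}\int_\delta^{2\delta}(1-f)^2\le C\delta^{2s}$. So the polynomial above has root mean square $\prec\delta^s$ on $[\delta,2\delta]$. Equivalence of norms on polynomials of degree less than $d$ gives $g_m\prec\delta^s$.

For $0<\operatorname{Re}z<1/2$, and then by continuation at all noninteger points of $\Omega$,

$$\mathcal M\tilde f(z)-W(z)\sum_{\beta_j>\delta'}c_j\beta_j^z=\int_\delta^{\delta'}(f-g)x^{z-1}dx-\delta^z\sum_{m=0}^{d-1}\frac{g_m}{z+m}-\int_0^\delta e(x)x^{z-1}dx.$$

On any compact set of such points, the right side is $\prec\delta^{s+\operatorname{Re}z}$. This tends to zero, since $\operatorname{Re}z>-s$ and $\delta\le2n^{-\eta}$. Now apply Cauchy's formula on a small circle around a point $\zeta\in\mathcal Z$. Every derivative of $\mathcal M\tilde f$ at $\zeta$, of order less than the multiplicity of $\zeta$, is $o(1)$. The same is then true of $T\tilde f$.

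*Step 4: conclusion.* For each $\epsilon>0$ there are finitely many of these derivatives, and an $\epsilon'>0$, with the following property: if $F\in H^2$ has $F(0)=Q^*$ and those derivatives of $F$ have modulus at most $\epsilon'$, then $\|F\|_\Omega^2>\Pi Q^*-\epsilon$. Otherwise a weak limit of counterexamples would contradict Theorem 1.1. Taking $F=T\tilde f$ and using (7) and (18), we get $\Lambda(c)\ge\Pi Q^*-\epsilon-o(1)$. □

It remains to treat the aggregate itself. The remainder in Chang and Politis (2014) is proportional to the largest bandwidth, which is too large for our purpose, so we bound it afresh. Neither a mixing condition nor a buffer is needed.

**Theorem 1.6.** *If the bandwidths are dense and separated, and $n_v=n^{1-o(1)}$, then $R_n(\hat p,p)/\rho_n\to\Pi_w(a)$.*

*Proof:* Let $P_{\mathcal L}$ be the projection onto $\mathcal L$. As in Chang and Politis (2014),

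$$\|\hat p-p\|^2=\min_c\Big\|\sum_{j=1}^Jc_jp_j-p\Big\|^2+\|P_{\mathcal L}(I-p)\|^2.$$

By Theorems 1.2 and 1.5, the first term has expectation $(\Pi+o(1))\rho_n$. By (12), $\|EI-p\|^2=o(\rho_n)$.

The space $\mathcal L$ lies in the orthogonal sum of the even trigonometric polynomials of degree at most $K$ and the span of the candidates with those lags deleted. Therefore $\|P_{\mathcal L}(I-EI)\|^2\le\sigma^2V/(\pi n)$, where

$$V=\sum_{0\le k\le K}(\xi_k')^2+\sup_c\frac{(\sum_jc_jU_j)^2}{\sum_{k>K}v_k^2Y_k^2},\qquad U_j=\sum_{k>K}w(k/b_j)Y_k\xi_k'.$$

We must show that $EV=o(N)$. By (13), $V\prec K+\sum_jU_j^2/b_j$. By Lemma 1.3 and (15), $U_j-EU_j\prec\delta^{-a}b_j^{1/2}$.

At most $m$ pairs consisting of a training time and a validation time are at distance $m$. The Gaussian covariance formula and Cauchy–Schwarz thus give

$$|E[Y_k\xi_k']|\le\frac{2n}{\sigma^2n_tn_v}\sum_{m=1}^n m\gamma(m)^2\prec n^{-1}+n^{1-2a}.$$

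Since $b_j\le n$, it follows that $V\prec K+\delta^{-2a}+n^{3-4a}$. Each term is smaller than $N$ by a power of $n$, because $3-4a<1/(2a)$ for $a>1/2$. On the exceptional event we use $V\le\sum_{k<n}(\xi_k')^2$, whose second moment grows at most polynomially. Hence $EV=o(N)$. □

## 2. Results for Particular Windows

The factor of $\zeta$ in (2) is $|B_\zeta(0)|^{-2}$. Its logarithm is twice the Green function of $\Omega$ at $(0,\zeta)$, which increases with the domain. Consequently

$$\Pi_w(a)\uparrow\Pi_w(\infty):=\prod_{W(\zeta)=0,\ \operatorname{Re}\zeta<1/2}|1-1/\zeta|^2\qquad\text{as }a\uparrow\infty. \tag{19}$$

Table 1 lists windows for which $W$ is elementary.

| Window on $[0,1)$ | $W(z)$ | $\Pi_w(a)=1$ for | $\Pi_w(\infty)$ |
|---|---|---|---|
| Truncated, $1$ | $\frac1z$ | all $a$ | $1$ |
| Bartlett, $1-x$ | $\frac1{z(z+1)}$ | all $a$ | $1$ |
| Parabolic, $1-x^2$ | $\frac2{z(z+2)}$ | all $a$ | $1$ |
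| Their average, $1-\frac{x+x^2}2$ | $\frac{3z+4}{2z(z+1)(z+2)}$ | $a\le\frac{11}6$ | $\frac{49}{16}$ |
| Trapezoid, $\min(1,\frac{1-x}{1-t})$ | $\frac{1-t^{z+1}}{(1-t)z(z+1)}$ | $a\le\frac32$ | $\frac{(1+t)^2}{4t}$ |
| Parzen, $2(1-x)^3-(1-2x)_+^3$ | $\frac{6(2-2^{-z})}{z(z+1)(z+2)(z+3)}$ | $a\le\frac32$ | $\frac98$ |

Table 1: Limiting risk ratios after aggregation. The fourth row averages the second and third.

The zeros for the trapezoid are $-1+2\pi ik/\log(1/t)$, $k\ne0$, and the Parzen window has the same zeros as the trapezoid with $t=1/2$. The product formula for $\sinh$ turns (19) into $\cosh^2(\frac12\log t)$, which gives the last two entries.

The parabolic window is, up to a constant factor, the Epanechnikov–Priestley window of Chang and Politis's simulations. After aggregation it is fully efficient, just like the Bartlett window. By comparison, a single Bartlett estimator cannot beat the order $n^{-2/3}$, whereas $\rho_n\asymp n^{-1+1/(2a)}$.

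The average of these two efficient windows has $\Pi_w(a)=\sin^2(7\pi/6a)/\sin^2(2\pi/3a)$ for $a>11/6$. This is about $1.24$ at $a=2$ and $2.14$ at $a=3$. The obstruction is concrete. Every combination $f$ of its dilates with $f(x)=1+O(x^2)$ satisfies $\int_0^\infty(f-1)x^{-7/3}dx=0$. It must therefore overshoot $1$, while the optimal window never does.

Trigonometric windows are covered by the following result.

**Theorem 2.1.** *Suppose that $w(x)=\sum_mw_mx^m$ on $[0,1)$, with radius of convergence greater than one. Then*

$$\Pi_w(a)\asymp\exp\Big(2\sum_{1\le m\le a,\ w_m\ne0}\frac1m\Big)\qquad\text{as }a\to\infty.$$

*Unless $w$ is a polynomial on $[0,1)$, we have $\Pi_w(a)>1$ for all large $a$.*

*Proof:* Here $W(z)=\sum_mw_m/(z+m)$. The sums $\sum_mw_mm^i=(x\,d/dx)^iw(1-)$ vanish for $i<r$ and equal $w^{(r)}(1-)$ for $i=r$. Expanding $1/(z+m)$ in powers of $1/z$ therefore gives

$$z^{r+1}W(z)=(-1)^rw^{(r)}(1-)+\sum_m\frac{w_m(-m)^{r+1}}{z+m}.$$

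By dominated convergence, the last sum tends to zero as $z\to\infty$ outside the discs $|z+m|<1/4$. So only finitely many zeros lie outside these discs. By the argument principle, for large $m$ the disc around $-m$ contains as many zeros as poles: one if $w_m\ne0$, and none otherwise. That zero is real, by symmetry. This proves the second assertion.

Let $a\ge1$. If such a zero $-u$ lies in $\Omega$, it contributes to $\log\Pi_w(a)$ the amount

$$2\int_u^{u+1}\frac\pi{2a}\cot\frac{\pi y}{2a}\,dy=2\log(1+1/u)+O(1/a)=\frac2m+O(m^{-2}+a^{-1}).$$

There are at most $a$ such terms. The finitely many other zeros contribute $O(1)$, since each factor lies between $1$ and its limit in (19). □

In particular, $\Pi_w(a)\asymp a$ for the Tukey–Hanning, Hamming and Blackman windows. For the Bohman window $(1-x)\cos\pi x+\pi^{-1}\sin\pi x$, we get $\Pi_w(a)\asymp a^2$.

Finally, condition (5) cannot be dropped, even for geometric spreads.

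**Theorem 2.2.** *Let $w$ be the trapezoid with $t=1/2$, let $a>3/2$, and let $n_v=n^{1-o(1)}$. Take the bandwidths $1,q,q^2,\dots$ up to $n/\log n$, and put $m=\lceil\log n\rceil$. Then $R_n(\hat p,p)/\rho_n$ tends to $\Pi_w(a)>1$ if $q=2^{1/(m+1/2)}$, and to $1$ if $q=2^{1/m}$.*

*Proof:* In the first case each $b_i/2$ differs from each $b_j$ by a factor of at least $q^{1/2}$. So (5) holds and Theorem 1.6 applies.

For the second case, let $\bar p_b$ be the Bartlett estimator with bandwidth $b$. The trapezoidal estimator is $2\bar p_b-\bar p_{b/2}$ (Politis and Romano, 1995). Either $b/2$ belongs to the spread, or $b/2<1$ and $\bar p_{b/2}=\bar p_1$. The two families of candidates are thus related by an invertible triangular matrix, and they have the same span and the same aggregate. Apply Theorem 1.6 to the Bartlett window. □

**Remark.** If $w>0$ on $[0,1)$, the full set of integer bandwidths $1,\dots,b$ spans all weight sequences on lags below $b$. With $b/N\to\infty$, this removes the obstruction for the best linear combination. It does not help the aggregate, which is then just the truncated validation periodogram, with risk of larger order than $\rho_n$.

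## 3. Conclusions

We determined the asymptotic risk of the best linear combination of lag window estimators with a common window, and showed that a sample splitting aggregate attains it without knowledge of the decay rate. After aggregation, the order of the window no longer affects the rate. The window enters the constant only through the zeros of its Mellin transform. The resulting ranking differs from the usual one: for smooth spectra, the Bartlett window is a better input than the Parzen or Tukey–Hanning window.

Our results are asymptotic for a fixed spectrum, and they are proved for Gaussian series and compactly supported windows. We have not determined the limit for spreads whose relative spacing is a negative power of $n$, which lie between the separated spreads and the full set of integer bandwidths.

## References

[1] Bakan, A., Kaijser, S., 2007. Hardy spaces for the strip. *J. Math. Anal. Appl.* **333** 347–364.

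[2] Beurling, A., 1949. On two problems concerning linear transformations in Hilbert space. *Acta Math.* **81** 239–255.

[3] Bogachev, V. I., 1998. *Gaussian Measures.* American Mathematical Society, Providence.

[4] Burnol, J.-F., 2001. A note on Nyman's equivalent formulation of the Riemann hypothesis. arXiv:math/9910055.

[5] Chang, C., Politis, D. N., 2014. Aggregation of spectral density estimators. *Statist. Probab. Lett.* **94** 204–213.

[6] Chernova, O., Lavancier, F., Rochet, P., 2018. Averaging of density kernel estimators. arXiv:1802.09370.

[7] Efromovich, S., 1998. Data-driven efficient estimation of the spectral density. *J. Amer. Statist. Assoc.* **93** 762–769.

[8] Hoffman, K., 1962. *Banach Spaces of Analytic Functions.* Prentice-Hall, Englewood Cliffs.

[9] Lomnicki, Z. A., Zaremba, S. K., 1957. On estimating the spectral density function of a stochastic process. *J. Roy. Statist. Soc. B* **19** 13–37.

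[10] Nyman, B., 1950. *On Some Groups and Semigroups of Translations.* Thesis, Uppsala.

[11] Parzen, E., 1958. On asymptotically efficient consistent estimates of the spectral density function of a stationary time series. *J. Roy. Statist. Soc. B* **20** 303–322.

[12] Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[13] Politis, D. N., Romano, J. P., 1995. Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* **16** 67–103.

[14] Rigollet, P., Tsybakov, A., 2007. Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

[15] Schucany, W. R., Sommers, J. P., 1977. Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* **72** 420–423.

[16] Vats, D., Flegal, J. M., 2022. Lugsail lag windows for estimating time-average covariance matrices. *Biometrika* **109** 735–750.
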